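\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=(\roman*)}

\title{Exponential and superpolynomial rates for learning definable sets from membership queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a decision set in $[-1/2,1/2]^n$ can be learned when the learner chooses which points are labelled and the only hypothesis is definability in an o-minimal structure. There are three regimes. Every member of a definable collection with $k$ parameters is learned from $N$ labels with error $O(2^{-(1-\delta)N/k})$, for any prescribed $\delta>0$. Every subanalytic set is learned with error $O(\exp(-N^\gamma))$, where $\gamma>0$ depends only on $n$. Every set definable in any o-minimal structure is learned with an error that decays faster than all powers of $N$. The last two rates are attained by one deterministic algorithm, which is told nothing about the set or the structure, runs in time $O(N)$, and returns a ReLU neural network. No smoothness, extension or margin condition is imposed. The first and third rates cannot be improved, and the second is optimal up to the value of $\gamma$.
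\end{abstract}

\section{Introduction}

Regions described by polynomial inequalities, by analytic constraints on a compact box, or by neural networks with the usual activation functions are all definable in o-minimal structures. Kinn and Petersen \cite{KP} proposed definability as a regularity model for noiseless binary classification. They prove approximation rates for ReLU networks and, up to an arbitrarily small loss, the learning rate $N^{-m/(m+n-1)}$ from $N$ random labels. For this they assume that the functions bounding the cells of the decision set have extensions with controlled $C^m$ norms.

A definable set has $C^m$ cell decompositions for every $m$, so one expects it to be much easier to learn than a typical member of a smoothness class. Random labels cannot fully show this, because even a half-space is not learned from them faster than $1/N$. We therefore let the learner choose its points, as it does when labels come from a simulation or an experiment, and ask what definability alone is worth.

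The obstacle is that small features are hard to find. A definable set may have a cusp of width $e^{-1/t}$ along an unknown curve, or a low and narrow ridge on an otherwise smooth boundary. Sets that are merely well approximated by networks can hide such features anywhere. We show that in a definable set they can always be reached from features of macroscopic size.

\subsection{Our contribution}

Theorem \ref{thm:collections} concerns definable collections, the hypothesis classes of \cite{KP}. All of them are learnable at an exponential rate, and each label yields almost one bit of the unknown parameter. One learner also attains an exponential rate on countably many collections at once, for instance on all sets definable in $\R_{\exp}$.

Theorem \ref{thm:universal} needs no finite-dimensional model. One deterministic linear-time algorithm learns every set definable in any o-minimal structure faster than every power of $N$, and every subanalytic set at a stretched exponential rate. The subanalytic case rests on a rigidity phenomenon: an algebraic hypersurface fitted to a few small patches of the boundary automatically follows the whole boundary, including its singularities. The general case rests on a search procedure, Proposition \ref{prop:search}. It says that if the points of a definable family of finite sets can be computed from nearby guesses, then they can be computed without guesses, in subpolynomial time.

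Theorem \ref{thm:lower} gives lower bounds in all three regimes.

\subsection{Related work}

Finite sample complexity of definable networks is studied in \cite{Kratsios}, and piecewise polynomial approximation of definable functions in \cite{Bareilles}. Grohs and Voigtlaender \cite{GV} prove that good approximability by ReLU networks does not imply fast worst-case recovery from point samples. Their hypothesis and error criterion differ from ours.

Castro and Nowak \cite{CN} determine active learning rates for boundaries that are graphs of H\"older functions. These rates are polynomial and deteriorate with the dimension. For piecewise smooth functions of one variable, Plaskota, Wasilkowski and Zhao \cite{PW,PWZ} show that adaptive sampling removes the effect of unknown singularities, if constants may depend on the function. Theorem \ref{thm:universal}(i) is a multivariate result of that kind, with no condition on the singular set beyond definability.

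Target-dependent constants were introduced into active learning by Balcan, Hanneke and Vaughan \cite{BHV}. They obtain exponential rates in several examples by splitting a class into countably many subclasses, an idea we use in Section \ref{sec:collections}. Friedman \cite{Friedman} treats smooth nondegenerate parametric classes, and Hanneke \cite{Hanneke} obtains the rate $o(1/N)$ for every VC class. These works select their queries from an unlabelled sample.

We borrow several further ideas. The auxiliary polynomial of Section \ref{sec:subanalytic} comes from the method of Bombieri and Pila \cite{BP}. The induction in Proposition \ref{prop:search} is modelled on Canny's roadmaps \cite{Canny}, which assume that the defining equations are known. Our notion of accessibility adapts the weak oracles of \cite{GLS}. The deletion rule of Section \ref{sec:coarse} is a variant of a coarsening model from statistical physics \cite{BDG}. Section \ref{sec:universal} uses Levin's universal search \cite{Levin}.

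\section{Notation and conventions...}

\emph{Throughout, $n\geq2$ is fixed, $Q_d:=[-1/2,1/2]^d$, and $\lambda$ is Lebesgue measure of the appropriate dimension.}

\subsection{... concerning sets}

We write $|x|$ for the maximum norm and $B(x,\eta)$ for its closed balls. Cubes are parallel to the axes. The fibre of $Z$ over $x$ is $Z(x)$. O-minimal structures expand the real field, and definitions may use real parameters. A set is \emph{tame} if it is definable in some o-minimal structure. A subset of $Q_n$ is \emph{subanalytic} if it is definable in $\R_{\mathrm{an}}$. A \emph{definable collection} is a class $\{A(a):a\in D\}$ with $A$ and $D$ definable.

We freely use $C^m$ cell decomposition, dimension theory, and the uniform bound on the number of connected components in a definable family \cite{vdD}. In particular, a definable set is null if and only if it is nowhere dense.

\subsection{... concerning learners}

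A \emph{learner} receives a number $N$ and asks for the values of $\chi_A$ at no more than $N$ points, each chosen deterministically from the previous answers. It returns a measurable $\Phi_N:Q_n\to[0,1]$, and its error is
\[
\err_N(A):=\|\Phi_N-\chi_A\|_{L^1(Q_n)}.
\]
Thresholding $\Phi_N$ at $1/2$ gives misclassification probability at most $2\err_N(A)$. An \emph{algorithm} is a Turing machine with an oracle for $\chi_A$ at rational points. Constants, including those in $O(\cdot)$, may depend on the target $A$.

\subsection{... concerning polynomials}

Polynomials are encoded by listing all their rational coefficients, and semi-algebraic sets by Boolean formulas in polynomial inequalities. The \emph{length} of an encoding is its number of bits. A \emph{piecewise polynomial} is a list of polynomials together with a polynomial for each sign vector realized by the list.

We use the following facts from \cite{BPR}, in which all exponents depend only on the number of variables. One can decide first-order sentences and list realizable sign vectors in polynomial time. One can compute in polynomial time a cylindrical decomposition, with formulas for its cells and a rational cube inside each open cell. The zero set of a polynomial has polynomially many connected components in terms of its degree. Consequently, common refinements, comparisons and medians of piecewise polynomials take polynomial time.

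\section{Main results}

\begin{theorem}\label{thm:collections}
Let $\mathcal H=\{A(a):a\in D\}$ be a definable collection of subsets of $Q_n$ with $\dim D=k\geq1$, and let $\delta>0$. There is a learner with outputs in $\mathcal H$ such that
\[
\err_N(H)=O\bigl(2^{-(1-\delta)N/k}\bigr)\qquad\text{for every }H\in\mathcal H.
\]
For any countable union of definable collections, there is a learner with $\err_N(H)=O(2^{-cN})$ for every member $H$, where $c=c(H)>0$.
\end{theorem}

Since there are only countably many formulas, the second statement covers all sets definable in $\R_{\exp}$. This includes the decision regions of ReLU, sigmoid and tanh networks of every architecture. Theorem \ref{thm:collections} makes no claim about running time. The next theorem does, and its learner does not depend on a class.

\begin{theorem}\label{thm:universal}
There are $\gamma=\gamma(n)>0$ and a deterministic algorithm that makes at most $N$ queries, runs in time $O(N)$, and returns a ReLU neural network $\Phi_N:\R^n\to[0,1]$, with the following properties.
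\begin{enumerate}
\item If $A\subseteq Q_n$ is tame, then $\err_N(A)=O(N^{-K})$ for every $K>0$.
\item If $A\subseteq Q_n$ is subanalytic, then $\err_N(A)=O(\exp(-N^\gamma))$.
\end{enumerate}
\end{theorem}

Applied to subgraphs in $Q_{n+1}$, the theorem gives the same rates for recovering a definable $f:Q_n\to[-1/2,1/2]$ in $L^1$ from comparisons $f(x)\geq t$.

\begin{theorem}\label{thm:lower}
Fix any learner and a positive sequence $(\eps_N)$.
\begin{enumerate}
\item For each $k\geq1$ there is a definable collection $\{A(a):a\in Q_k\}$, independent of the learner, such that for every $\delta>0$ and almost every $a$ we have $\err_N(A(a))\geq2^{-(1+\delta)N/k}$ for all large $N$.
\item If $\err_N(A)=O(\eps_N)$ for every subanalytic $A$, then $\eps_N\geq\exp(-CN^{1/n})$ for some $C$ and all large $N$.
\item If $\err_N(A)=O(\eps_N)$ for every tame $A$, then $\eps_N\geq N^{-C}$ for some $C$ and all large $N$.
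\end{enumerate}
\end{theorem}

\begin{remark}
Both departures from the setting of \cite{KP} are needed for rates beyond $1/N$. Points chosen in advance give at most $N+1$ label vectors for the half-spaces $\{x_1\leq a\}$, which forces an error of order $1/N$ for most $a$. Moreover, some cube of volume of order $1/N$ avoids all queries made for the empty set. So the constants cannot be uniform even over the collection of cubes.
\end{remark}

Section \ref{sec:prelim} collects basic estimates, and Section \ref{sec:collections} proves Theorem \ref{thm:collections}. Sections \ref{sec:subanalytic} and \ref{sec:general} construct algorithms that may contain finitely many constants depending on the target. Section \ref{sec:universal} removes this dependence and proves Theorem \ref{thm:universal}. The lower bounds are proved in Section \ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

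The first lemma is a standard entropy estimate; compare \cite{YC}.

\begin{lemma}\label{lem:grid}
Let $(Z_a)$ be a definable family of subsets of $\R^d$, let $(f_a)$ be a uniformly bounded definable family of functions on $\R^d$, and fix a box. There is $C$ such that the following hold for all $a$.
\begin{enumerate}
\item If any cube is cut into $R^d$ congruent cubes, at most $CR^{d-1}$ of them meet $\partial Z_a$.
\item If $Z_a$ contains no cube of side $s$, then it has measure at most $Cs$ in the box, and it contains at most $CR^{d-1}$ points of any cubical grid with $R^d$ points and spacing $s$.
\item The points $x$ of the box such that $f_a$ oscillates by more than $\sigma\leq 1$ on $B(x,\eta)$ form a set of measure at most $C\eta/\sigma$.
\end{enumerate}
For a semi-algebraic set of length $M$, (i) and (ii) hold with $C=M^{O(1)}$.
\end{lemma}

\begin{proof}
Enlarge and shift the grid slightly so that no vertex lies in the nowhere dense set $\partial Z_a$. If a cell meets $\partial Z_a$, take a face of least dimension that meets it. This face contains a whole component of the intersection of $\partial Z_a$ with the affine span of the face. There are $O(R^{d-1})$ such spans, each with boundedly many components. This proves (i). In the semi-algebraic case, use the zero set of the product of the nonzero defining polynomials in place of $\partial Z_a$. Part (ii) follows from (i). For (iii), apply (i) to the $O(1/\sigma)$ nontrivial sets $\{f_a>j\sigma\}$, $j\in\Z$.
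\end{proof}

We often combine this with the following consequence of Fubini's theorem. If a definable $Z\subseteq\R^a\times\R^b$ has measure at most $s^{b+1}$, then
\begin{equation}\label{eq:fubini}
\{x: Z(x)\text{ contains a cube of side }s\}\quad\text{is definable and has measure at most }s.
\end{equation}

The next estimate is familiar from smooth parametrization; see \cite{BN}.

\begin{lemma}\label{lem:interp}
Let $(g_a)$ be a uniformly bounded definable family of functions on $\R$, and let $m\geq1$. There are $C$ and a definable family of finite sets $\Sigma_a$, outside which $g_a$ is $C^m$, with the following property. If $L$ has degree less than $m$ and interpolates $g_a$ at $m$ nodes of spacing $s$, all within $ms$ of $t$, then
\[
|g_a(t)-L(t)|\leq C\bigl(s/\dist(t,\Sigma_a)\bigr)^m.
\]
\end{lemma}

\begin{proof}
Choose $\Sigma_a\neq\emptyset$ so that on each complementary interval $g_a$ is $C^{m+1}$ and its derivatives up to that order have constant sign. Then $|g_a^{(j)}|$ is monotone there for $j\leq m$. With $D=\dist(t,\Sigma_a)$, one choice of sign gives
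\[
|g_a^{(j)}(t)|\,D/2\leq|g_a^{(j-1)}(t\pm D/2)-g_a^{(j-1)}(t)|.
\]
By induction, $|g_a^{(m)}(t)|\leq CD^{-m}$. If $D>2ms$, apply the interpolation remainder formula. Otherwise the claim follows from boundedness.
\end{proof}

Finally, the Remez inequality of Brudnyi and Ganzburg \cite{BG} states that $\sup_{Q_n}|P|\leq(4n/\lambda(E))^d\sup_E|P|$ for polynomials of degree at most $d$ and measurable $E\subseteq Q_n$. Let $\|P\|$ be the sum of the absolute values of the coefficients. Since $\|P\|\leq C^d\sup_{Q_n}|P|$, we get
\begin{equation}\label{eq:remez}
\lambda(\{x\in Q_n:|P(x)|\leq\tau\})\leq C(\tau/\|P\|)^{1/d},\qquad C=C(n).
\end{equation}

\section{Definable collections}\label{sec:collections}

Volume is not definable in general, so we use a substitute. Say that $Z\subseteq\R^d$ \emph{contains a $(w_1,\dots,w_d)$-box} if there is an open interval of length $w_1$ such that $Z(t)$ contains a $(w_2,\dots,w_d)$-box for every $t$ in it. For $d=0$ this means $Z\neq\emptyset$. Let $\beta(Z)$ be the supremum of the products $w_1\cdots w_d$ over such boxes, or zero if there are none. In a definable family, $\beta(Z_a)$ is a definable function of $a$.

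\begin{lemma}\label{lem:beta}
For a definable family of subsets of $Q_d$ and $\zeta>0$, there is $c>0$ with $c\lambda(Z_a)^{1+\zeta}\leq\beta(Z_a)\leq\lambda(Z_a)$.
\end{lemma}

\begin{proof}
The upper bound is Fubini's theorem. For the lower bound we use induction on $d$. Let $v=\lambda(Z_a)>0$. The fibres $Z_a(t)$ of measure at least $v/2$ carry half of the mass. Each of them contains a box with dyadic widths whose product is at least $cv^{\zeta/2}\lambda(Z_a(t))$. Only $O(\log^d(2/v))$ width vectors occur. So for one of them, the set $T$ of those $t$ whose fibre contains such a box satisfies $\lambda(T)w_2\cdots w_d\geq cv^{1+\zeta}$. As $T$ has boundedly many components, it contains an interval of length comparable to $\lambda(T)$.
\end{proof}

\emph{Let $\{A(a):a\in D\}$ be a definable collection with $\dim D\leq k$, and let $0<\delta<1$ be rational.}

\begin{definition}
A \emph{chart} is a set $V\subseteq D$ with $l\leq k$ oriented line segments and a constant $C$ such that:
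\begin{enumerate}
\item for $a\in V$, the set $A(a)$ meets the $i$-th segment in an initial interval, of relative length $\tau_i(a)\in(0,1)$;
\item $\lambda(A(a)\triangle A(a'))\leq C|\tau(a)-\tau(a')|^{1-\delta}$ for $a,a'\in V$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:charts}
The set $D$ is a countable union of charts.
\end{lemma}

\begin{proof}
We use induction on $k$. A single point is a chart with $l=0$. By cell decomposition and reparametrization, we may assume that $D\subseteq\R^k$ is open and bounded. Let $D'$ be the union of the open boxes that satisfy the definition with $\beta$ in place of $\lambda$ and $\delta/2$ in place of $\delta$. This set is open and definable. By Lemma \ref{lem:beta} and the Lindel\"of property, it is a countable union of charts. It suffices to show that $D'$ is dense, since then $\dim(D\setminus D')<k$. Let $V\subseteq D$ be an open box.

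By Lemma \ref{lem:grid}(iii), the pairs $(a,x)$ for which $\chi_A(\cdot,x)$ is not constant on $B(a,s)$ have measure $O(s)$. Apply Markov's inequality and the Borel--Cantelli lemma along dyadic $s$. For almost every $a\in V$ we obtain an integer $C$ with
\[
\beta(A(a)\triangle A(a'))\leq\lambda(A(a)\triangle A(a'))\leq C|a-a'|^{1-\delta/4}\qquad(a'\in V).
\]
For each $C$, the points $a$ satisfying the bound on $\beta$ form a definable set. One of these sets has positive measure and hence interior. After shrinking $V$, Lemma \ref{lem:beta} gives
\begin{equation}\label{eq:holder}
\lambda(A(a)\triangle A(a'))\leq C|a-a'|^{1-\delta/2}\qquad(a,a'\in V).
\end{equation}

Choose $l\geq 0$ maximal such that, on some open subset of $V$, there are $l$ segments satisfying (i) for which $\tau$ is a $C^1$ submersion. After a definable $C^1$ change of coordinates and further shrinking, $V$ is a box on which $\tau_i(a)=a_i$ for $i\leq l$.

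Fix $i>l$ and let $\bar a$ consist of the coordinates other than $a_i$. Take a $C^1$ cell decomposition compatible with $A$, with the variables ordered as $(\bar a,x,a_i)$. Consider a graph $a_i=\phi(\bar a,x)$ in $V\times Q_n$ that lies over an open cell and separates two bands with different labels. Suppose that $\partial\phi/\partial x_j\neq0$ somewhere. The implicit function theorem then provides a further segment, parallel to the $x_j$-axis, with $\partial\tau_{l+1}/\partial a_i\neq0$. This contradicts maximality. Hence $\phi$ does not depend on $x$, and the graph projects to a nowhere dense subset of $V$.

Shrink $V$ to a box that avoids these finitely many projections, for all $i>l$. For almost every $(\bar a,x)$, the function $\chi_A$ is now almost everywhere constant in $a_i$. By the continuity in \eqref{eq:holder}, $A(a)$ depends only on $\tau(a)$ up to null sets. Thus \eqref{eq:holder} holds with $\tau(a)-\tau(a')$ in place of $a-a'$. So the original box meets $D'$.
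\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:collections}]
Enumerate charts $V_1,V_2,\dots$ that cover the collection, or all of the countably many collections. Let $V_i$ have $l_i$ segments, and let $H$ be the target. Performing $M$ bisection steps on each segment of $V_i$ produces a closed cube of side $2^{-M}$ of candidates for $\tau$. If it contains $\tau(a)$ for some $a\in V_i$, choose such an $a$ and put $H_{i,M}:=A(a)$.

These cubes are nested. So if $H_{i,M}$ exists for all $M$, it converges in $L^1$ with error $O(2^{-(1-\delta)M})$. Call $V_i$ \emph{valid} if this happens and the limit is $H$. A chart containing the true parameter is valid.

Put $M=\lfloor\log N\rfloor$. Query the centres of the $M^n$ grid cubes of $Q_n$, and let $\widetilde H$ be the union of the cubes with positive label. Then $\lambda(\widetilde H\triangle H)=O(1/M)$ by Lemma \ref{lem:grid}. Select the least $i\leq M$ with $l_i\leq M$ such that $H_{i,M}$ exists and $\lambda(H_{i,M}\triangle\widetilde H)\leq M^{-1/2}$. This costs $O(M^n+M^3)=o(N)$ queries. For large $N$ it selects the first valid chart, since each of the finitely many earlier charts fails the test.

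Spend the remaining queries on the selected chart. The error is zero if $l_i=0$ and $O(2^{-(1-2\delta)N/l_i})$ otherwise. For a single collection we have $l_i\leq k$, and $\delta$ was arbitrary.
\end{proof}

\section{Subanalytic sets}\label{sec:subanalytic}

\begin{proposition}\label{prop:subanalytic}
Let $A\subseteq Q_n$ be subanalytic. There is an algorithm, depending on $A$, which on input $m$ runs in time $O(m^{C(n)})$ and returns a semi-algebraic $H$ with $\lambda(H\triangle A)=O(\exp(-cm^{1/n}))$ for some $c>0$.
\end{proposition}

\begin{proof}
Let $Y:=\cl(\interior A)\cap\cl(\interior(\R^n\setminus A))$. The two closed sets cover $\R^n$. Hence a connected open set disjoint from $Y$ has a constant label outside $\partial A$. A set of dimension at most $n-2$ does not disconnect a ball, so $Y$ has local dimension $n-1$ at each of its points. If $Y$ is empty, take $H=\emptyset$.

The uniformization theorem \cite[Theorem 0.1]{BM} states that a closed subanalytic set is the image of a real analytic manifold of the same dimension under a proper analytic map. Thus $Y=\psi(X)$ with $X$ compact. Let $X_1,\dots,X_l$ be the components on which $\psi$ has rank $n-1$ somewhere. Their images are closed and together dense in $Y$, so they cover $Y$.

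Near a generic point of $\psi(X_i)$, the set $\partial A$ is an analytic hypersurface that is parametrized by an open part of $X_i$ and has different labels on its two sides. After permuting coordinates, it is the graph of an analytic function $g_i$ over a rational cube $U_i$, inside a rational box. Choose $U_i$ so small that $g_i$ extends to a bounded holomorphic function on a concentric polydisc whose radius is $\Lambda$ times the side of $U_i$. Here $\Lambda=\Lambda(n)$ is a large constant. The algorithm stores these $l$ boxes.

By bisection, compute $g_i$ with error at most $2^{-(n+1)m}$ at the $m^{n-1}$ nodes of a uniform grid in $U_i$. This gives $lm^{n-1}$ rational points. By linear algebra, find a polynomial $P$ that vanishes at all of them, with $\|P\|=1$ and degree at most $d=O(m^{1-1/n})$. We claim that
\begin{equation}\label{eq:small}
\sup_Y|P|\leq e^{Cd-cm}.
\end{equation}

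The function $G(u)=P(u,g_i(u))$ is bounded by $e^{Cd}$ on the polydisc and by $e^{Cd}2^{-(n+1)m}$ at the nodes. On $U_i$, its Taylor polynomial of degree less than $m$ in each variable has error at most $e^{Cd}(2/\Lambda)^m$. Tensor interpolation at the nodes has norm at most $2^{(n-1)m}$. For large $\Lambda$, this gives $|G|\leq e^{Cd}2^{-m}$ on $U_i$.

Therefore $P\circ\psi$ is bounded by $e^{Cd}2^{-m}$ on a fixed open part of $X_i$. It also extends holomorphically, with bound $e^{Cd}$, to fixed complex neighbourhoods of finitely many charts covering $X_i$. By the two-constants theorem, a holomorphic function bounded by $1$ on a polydisc, and by $\eta$ on a fixed real open subset, is bounded by $\eta^c$ on any fixed smaller polydisc. Since $X_i$ is connected, finitely many applications prove \eqref{eq:small}.

As $d=o(m)$, we have $|P|<\tau:=2^{-\lceil c'm\rceil}$ on $Y$ for a rational $c'>0$ and all large $m$. Compute a cylindrical decomposition of $Q_n$ adapted to $P^2-\tau^2$. An open cell on which $|P|>\tau$ misses $Y$, so its label is constant outside $\partial A$. For large $m$, Lemma \ref{lem:grid}(i) shows that this label is the majority label on a grid of $m^n$ points in any cube inside the cell. Let $H$ be the union of those cells whose label is positive. By \eqref{eq:remez},
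\[
\lambda(H\triangle A)\leq\lambda(\{x\in Q_n:|P(x)|\leq\tau\})\leq C\tau^{1/d}=O(\exp(-cm^{1/n})).
\]
Every step takes polynomial time.
\end{proof}

\section{Arbitrary o-minimal structures}\label{sec:general}

Analytic continuation is no longer available, so thin parts of the set have to be followed. \emph{In this section $A$ is a fixed tame set, and definability refers to an o-minimal structure containing it.}

\subsection{Accessible families}

All objects depend definably on a small parameter $\eps$, which we suppress. A \emph{family} is a bounded definable function of $\eps$ and of variables in a fixed box, extended by zero outside the box. Sets are identified with their characteristic functions. Constants do not depend on $\eps$ or on the variables.

An algorithm may contain finitely many rational constants chosen with knowledge of $A$. It has to work only for sufficiently small $\eps$ of the form $u^{-q}$ with $u\in\N$. The integer $q$ depends on the algorithm and may be replaced by a multiple. A \emph{scale} is a quantity $\theta\eps^\alpha$ with positive rational $\theta$ and $\alpha$. We may thus assume that the scales used by an algorithm are rational. Running times may contain a factor polynomial in the input length. This is harmless, since all numbers passed to subroutines have $O(\log(1/\eps))$ bits.

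We use two abbreviations. A task can be done \emph{fast} if, for every $\delta>0$, some algorithm does it in time $O(\eps^{-\delta})$. It can be done \emph{for most $x$} if, for every $K$, it can be done for all $x$ outside a definable set of measure $O(\eps^K)$. The algorithm may depend on $K$, and the exceptional set may depend on the algorithm. Runs that exceed their time bound are stopped.

\begin{definition}
An \emph{$\eta$-answer} for a scalar family $f$ at $x$ is a number between $\inf_{B(x,\eta)}f-\eta$ and $\sup_{B(x,\eta)}f+\eta$. The family is \emph{accessible} if, for every scale $\eta$, such answers can be computed fast at all rational $x$. Vector-valued families are treated coordinatewise.
\end{definition}

The set $A$ is accessible by means of its oracle.

\begin{lemma}\label{lem:calculus}
\leavevmode
\begin{enumerate}
\item A family $f$ is accessible if and only if, for every scale $\sigma$, the value $f(x)$ can be computed fast with error at most $\sigma$ for most $x$.
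\item Polynomial expressions in accessible families, variables and scales are accessible. So is $g\circ f$, if $f$ and $g$ are accessible and $\lambda(f^{-1}(Z))\leq\eps^{-C}\lambda(Z)$ for all measurable $Z$.
\item If $f(x,\theta)$ is accessible, with $\theta$ a scalar variable, then $f(\cdot,\theta)$ is accessible for all but finitely many rational $\theta$.
\item If $f$ is accessible and $\sigma$ is a scale, then $\{|f|\leq\theta\sigma\}$ is accessible for all but finitely many rational $\theta\in[1,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\in\R^d$.

(i) Necessity follows from Lemma \ref{lem:grid}(iii). Conversely, compute $f$ with error $\eta$ outside a definable set of measure $o(\eta^d)$. Take a grid of $R^d$ points in $B(x,\eta)$, with $R$ a large constant. By Lemma \ref{lem:grid}(ii), more than half of them are not exceptional. The median of the results is an $\eta$-answer.

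(ii) The first claim follows from (i). For the second, compute $f(x)$ with error $\eta$, and then an $\eta$-answer for $g$ at the result. The error is at most $\sigma+\eta$, unless $g$ oscillates by more than $\sigma$ on $B(f(x),2\eta)$. That happens on a definable set of measure $O(\eps^{-C}\eta/\sigma)$. Choose $\eta$ small and use (i).

(iii) Let $W(\eps,s)$ be the set of $\theta$ for which
\[
\{x: f\text{ oscillates by more than }s\text{ on }B((x,\theta),s^{d+2})\}
\]
contains a cube of side $s$. By Lemma \ref{lem:grid}(iii) and Fubini's theorem, the union of the $W(\eps,s)$ over $s\in[s_0,2s_0]$ has measure $O(s_0)$. So the definable set $W(\eps):=\bigcup_{s\leq\eps}W(\eps,s)$ has measure $O(\eps)$.

The numbers $\theta$ that lie in $W(\eps)$ for all small $\eps$ therefore form a definable null set, which is finite. By o-minimality, every other $\theta$ lies outside $W(\eps)$ for all small $\eps$. For such $\theta$ and $s=\eps^K$, an $s^{d+2}$-answer at $(x,\theta)$ has error at most $2s$, except on a definable set of $x$ of measure $O(s)$. Now use (i).

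(iv) The comparison can be decided for most $(x,\theta)$. Use (i) and (iii).
\end{proof}

\begin{definition}
A bounded definable family of finite sets $\Gamma(x)\subseteq\R^b$ is \emph{locally accessible with radius $\rho$}, where $\rho$ is a scale, if distinct points of $\Gamma(x)$ are more than $10\rho$ apart and the following family is accessible:
\[
F(x,y):=\begin{cases}(1,p)&\text{if }p\in\Gamma(x)\text{ and }|p-y|<\rho,\\ 0&\text{if there is no such }p.\end{cases}
\]
\end{definition}

The cardinalities $|\Gamma(x)|$ are bounded by o-minimality. The radius may be replaced by any smaller scale $\rho'$, since $|p-y|<\rho'$ can be decided for most $(x,y)$.

For most $x$ and \emph{every} $y$, the following operation can be done fast, with error at most any prescribed scale. It returns either nothing or a point of $\Gamma(x)$, and it returns $p\in\Gamma(x)$ whenever $|p-y|\leq\rho/2$. We call it \emph{snapping $y$ to $\Gamma(x)$}. To perform it, evaluate $F(x,\cdot)$ on a grid of constant size in $B(y,\rho/2)$, away from the boundary of that cube. By \eqref{eq:fubini} and Lemma \ref{lem:grid}(ii), nine tenths of the evaluations are accurate for most $x$. If more than half of them report a point, return the coordinatewise median of the reported points.

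\subsection{Coarsening}\label{sec:coarse}

Bisection finds some boundary point of a subset of the line, but which one it finds need not depend definably on the set. We now select boundary points in a way that is definable and ignores the intervals that a search overlooks.

Fix $w>0$ and $\theta\in[1,2]$. Let $J\subseteq\R$ have at most $r$ points. Its \emph{gaps} are the components of $\R\setminus J$. Of two adjacent gaps, with lengths $g$ on the left and $g'$ on the right, the left one \emph{wins} if $g<\theta g'$, and the right one wins otherwise. A gap is \emph{removable} if it is shorter than $w$ and wins against both neighbours. Removing it means deleting its two endpoints from $J$.

Two removable gaps are never adjacent. Removing one of them leaves the other removable, because its neighbours can only grow. The two removals commute. Hence every maximal sequence of removals ends in the same set $J^*$.

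A gap can only lose against a gap at most twice as long. So by repeatedly moving to a winning neighbour, we get from a bounded gap $G$ to a gap that wins against both neighbours, through gaps of length at most $2^r|G|$. We call this the \emph{walk} from $G$. The following properties hold.
\begin{enumerate}[label=(C\arabic*)]
\item Distinct points of $J^*$ are at least $2^{-r}w$ apart. Otherwise a walk would reach a removable gap.
\item On a gap of $J$ of length at least $w$, the number of points to the left has the same parity for $J$ and $J^*$. Indeed, such a gap is never contained in a removable one.
\item Whether $t\in J^*$ depends only on $J\cap B(t,(2r+2)w)$. Indeed, a gap of length at least $2w$ loses against every gap shorter than $w$, just as an unbounded gap does.
\end{enumerate}

\begin{lemma}\label{lem:string}
Let binary labels be given on a grid of spacing $\eta\leq w/2$ in an interval of length $O(w)$. Let $J$ be the set of midpoints between neighbours with different labels, and assume $|J|\leq r$. Then $J^*$ can be computed from $O(\log(w/\eta))$ labels, with a constant depending on $r$.
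\end{lemma}

\begin{proof}
Maintain a set $\hat J\subseteq J$ of known changes, and put $D(t)=\min\{w,\dist(t,\hat J)\}$. Let $\zeta>0$ be a small constant. Read the labels at both ends and next to each known change. Read $O(\log(w/\eta))$ further labels, so that any two consecutive read points are neighbours or bound an interval $I$ with $|I|\leq\zeta\min_ID$. If two consecutive read points reveal an unknown change, locate one by bisection, add it to $\hat J$, and repeat. This happens at most $r$ times.

At the end, the points of $J\setminus\hat J$ form disjoint pairs, each bounding a gap $G$ with $|G|\leq\zeta\min_GD$. The walk from such a gap stays within $2^{r+1}|G|$ of it. For small $\zeta$, it therefore ends at a removable gap with no endpoint in $\hat J$. Removing this gap deletes one pair or merges two pairs into one. The same inequality then holds with $\zeta$ multiplied by a constant depending on $r$. If $\zeta$ was small enough, at most $r/2$ such steps reduce $J$ to $\hat J$. Hence $J^*=\hat J^*$.
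\end{proof}

For a bounded definable $E\subseteq\R$, let $J(E)$ be the set of points where the one-sided limits of $\chi_E$ differ. Put $E^*:=\{t:|J(E)^*\cap(-\infty,t)|\text{ is odd}\}$. By (C2), the sets $E$ and $E^*$ agree outside $\partial E$ on every gap of $J(E)$ of length at least $w$.

\begin{lemma}\label{lem:coarse}
Let $S\subseteq\R^d\times\R$ be accessible, and let $w_0$ be a scale. For all but finitely many rational $\theta\in[1,2]$, with $w=\theta w_0$, the definable family $J(S(x))^*$ is locally accessible with radius $\eps w_0$.
\end{lemma}

\begin{proof}
Separation follows from (C1). Treat $\theta$ as a variable, and let $\sigma$ be a scale much smaller than $\eps w_0$. Let $T(x)$ be the set of $t$ such that $B((x,t),\eta)$ meets both $S$ and its complement. It contains $\partial S(x)$ and is a union of at most $r$ intervals. We take $r$ independent of $\eta$ and large enough to bound $|J(S(x))|$ as well. Outside $T(x)$, rounded $\eta$-answers are exact labels. Choose the scale $\eta$ so small that, for most $x$, these intervals have length at most $\sigma^{6r+2}$.

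For more than half of the indices $i\in\{1,\dots,3r\}$, no distance between consecutive intervals lies in $[\sigma^{2i+2},\sigma^{2i})$. Fix such an $i$ and put $s=\sigma^{2i+2}$. The intervals form clusters of diameter at most $2rs$, at mutual distance at least $s/\sigma^2$. Removals inside the clusters reduce $J(S(x))$ to a set $J_1$, which has one point in each cluster containing an odd number of jumps.

Label each point $t$ of $(s/\sigma)\Z$ by the majority of the answers at $t$ and $t\pm3rs$. At most one of these three points lies in the convex hull of a cluster. So the set $J'$ of changes of this labelling is obtained from $J_1$ by moving each point by $O(s/\sigma)$. Distances in $J'$ and in $J_1$ agree up to factors $1+O(\sigma)$.

The two sets thus admit the same sequences of removals, unless $\theta$ is within $O(\sigma)$ of $g/g'$ or $g/w_0$ for some distances $g,g'$ between points of $J(S(x))$. This excludes a definable set of measure $O(\sigma)$.

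By (C3) and Lemma \ref{lem:string}, we can compute $(J')^*\cap B(y,w)$ fast. This gives $F(x,y)$ with error $O(\sigma)$, unless the distance from $y$ to a point of $J(S(x))$ is within $O(\sigma)$ of the radius. Take the median over all $i$, and apply Lemma \ref{lem:calculus}(i) and (iii).
\end{proof}

\subsection{From local to global search}

\begin{proposition}\label{prop:search}
Let $\Gamma(x)$ be locally accessible, and let $\sigma$ be a scale. For most $x$, all points of $\Gamma(x)$ can be computed fast with error at most $\sigma$.
\end{proposition}

\begin{proof}
We use induction on the number of coordinates of $x$, simultaneously for all dimensions of the points. Let $\rho=\theta\eps^\alpha$ be the radius.

Suppose first that there is no variable $x$. For small $\eps$, the set $\Gamma$ consists of finitely many definable points $p(\eps)$. Choose $q$ large and $m>q\alpha$. Apply Lemma \ref{lem:interp} to the coordinates of $u\mapsto p(u^{-q})$. Extrapolation from $u-m,\dots,u-1$ to $u$ has error $O(u^{-m})=o(\rho)$. It can therefore be corrected by snapping with error at most $\min\{\sigma,\eps\rho\}$, which gives the data for the next step. The algorithm stores approximations at $m$ consecutive large integers, and reaches $\eps$ after $O(\eps^{-1/q})$ steps.

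For the inductive step, write the variables as $(x,t)$ with $t$ scalar, and suppress $x$. Fix $K$ and put $h=\eps^{K+1}\rho$. We will choose scales $\kappa\asymp\eps\rho$ and $w\asymp\eps h$. The plan is to sweep in $t$, using the induction hypothesis to find the places where new points appear.

\emph{Step 1: slowly moving points.} Let $r$ bound the number of boundary points of the sets $U_p:=\{s:\Gamma(s)\cap B(p,\kappa)\neq\emptyset\}$, uniformly in $p$ and $\kappa$. Put $R=2r+3$ and
\[
\Gamma_0(t):=\{p\in\Gamma(t): t+jh\in U_p\text{ for all integers }|j|\leq R\}.
\]
If $|p-y|<\rho/2$, membership of $p$ is decided by comparing the values $F(t+jh,y)$. By Lemma \ref{lem:calculus}, we can choose $\kappa$ so that $\Gamma_0$ is locally accessible with radius $\rho/2$. We rename this radius $\rho$. For $p\in\Gamma_0(t)$ and $p'\in\Gamma_0(t')$, we claim that
\begin{equation}\label{eq:gap}
|t-t'|\leq4h\ \text{ and }\ |p-p'|\leq9\rho\quad\Longrightarrow\quad|p-p'|\leq2\kappa.
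\end{equation}
Indeed, $U_p$ contains $B(t,Rh)$ up to measure $2rh$, and likewise for $p'$. The two intervals overlap in length greater than $4rh$. So there is $s\in U_p\cap U_{p'}$. By separation, the points of $\Gamma(s)$ near $p$ and $p'$ coincide.

\emph{Step 2: marks.} The family
\[
E(y):=\{t:|p-y|<\rho\text{ for some }p\in\Gamma_0(t)\}
\]
is accessible. Let $r_1$ bound the number of its boundary points. By Lemma \ref{lem:coarse}, we can choose $w$ so that $\Xi(y):=J(E(y))^*$ is locally accessible, with a radius $\rho_1\leq w$. If $p\in\Gamma_0(t)$ and $|y-p|\leq\rho/2$, then $E(y)$ and $E(p)$ agree on $B(t,4h)$ by \eqref{eq:gap}. Hence (C3) gives
\begin{equation}\label{eq:indep}
\Xi(y)\cap B(t,3h)=\Xi(p)\cap B(t,3h).
\end{equation}
For $v=\vartheta w$ with $\vartheta\in[0,r_1+1]$, put
\[
\mathcal M_v:=\{(t,p):p\in\Gamma_0(t),\ t-v\in\Xi(p)\}.
\]
If two elements of $\mathcal M_v$ are within $10\rho_1$, then their first coordinates agree by \eqref{eq:indep} and the separation of $\Xi(p)$. Then their second coordinates agree as well.

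By \eqref{eq:indep}, the element of $\mathcal M_v$ within $\rho_1$ of $(s,y)$, if there is one, is found as follows. Take $\xi\in\Xi(y)$ with $|\xi+v-s|<\rho_1$, and then $p\in\Gamma_0(\xi+v)$ with $|p-y|<\rho_1$. Treat $\vartheta$ as a variable and replace $s$ by $s-v$. Then $\xi$ does not depend on $\vartheta$, so $(x,\xi+\vartheta w,y)$ satisfies the measure condition of Lemma \ref{lem:calculus}(ii). By part (iii) of that lemma, $\mathcal M_v$ is locally accessible for all but finitely many rational $\vartheta$.

Fix finitely many such shifts $v$, with more than $r_1$ of them in each open subinterval of $[0,(r_1+1)w]$ of length $w$. Call the elements of the corresponding sets $\mathcal M_v$ \emph{marks}. Their number is bounded. They depend on $x$ but not on $t$. By induction, for most $x$ we can compute all marks fast with error at most $h$.

\emph{Step 3: new points appear only near marks.} Fix a large $m$. Let $\Sigma$ be a finite set of bounded size, outside which $|\Gamma_0(t)|$ is locally constant and which serves in Lemma \ref{lem:interp} for the coordinates of the lexicographically ordered points of $\Gamma_0(t)$.

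Suppose that $t$ and $t-h$ have distance greater than $w$ from $\Sigma$. Suppose also that $p\in\Gamma_0(t)$, and that no point of $\Gamma_0(t-h)$ is within $2\kappa$ of $p$. We claim that there is a mark $(t',p')$ with $|t'-t|\leq h$ and $|p'-p|\leq2\kappa$.

By continuity and \eqref{eq:gap}, the set $E(p)$ contains $B(t,w)$ and is disjoint from $B(t-h,w)$. By (C2), $\Xi(p)$ meets $(t-h,t)$. Let $\xi$ be its last point there. The first gap of $J(E(p))$ to the right of $\xi$ with length at least $w$ begins within $r_1w$ of $\xi$, and not after $t$. It lies in the same component of $E(p)^*$ as $t$. By (C2), it is contained in $E(p)$ up to $r_1$ points.

So $t'=\xi+v\in E(p)$ for one of our shifts. By \eqref{eq:gap}, some $p'\in\Gamma_0(t')$ is within $2\kappa$ of $p$. By \eqref{eq:indep}, we have $\xi\in\Xi(p')$. Thus $(t',p')$ is the required mark.

\emph{Step 4: the sweep.} We snap to $\Gamma_0(t)$ with error at most $\kappa$. By \eqref{eq:fubini}, for most $x$ this fails only for $t$ in boundedly many intervals of length at most $w$. Since $w=o(h)$, among boundedly many equally spaced offsets $o$ there is one for which $o+h\Z$ has distance greater than $w$ from these intervals and from $\Sigma$. We run the following procedure for every offset, and analyse it for this one.

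Given $t_*$, we compute $\Gamma_0$ at the lattice point nearest to $t_*$. We start to the left of the box, where $\Gamma_0$ is empty. Call a lattice point an \emph{event} if it is the final point or lies within $2h$ of the first coordinate of a computed mark. There are boundedly many events. By Step 3 and separation, $|\Gamma_0(t)|\leq|\Gamma_0(t-h)|$ whenever $t$ is not an event. We use two kinds of steps.

A \emph{short step} computes $\Gamma_0(t+h)$ by snapping the points of $\Gamma_0(t)$ and the second components of all marks. It is correct by Step 3.

A \emph{long step} of size $s$ uses the sets $\Gamma_0(t-js)$ for $0\leq j<m$. Choose one point from each set in all possible ways, extrapolate to $t+s$, and snap. The step \emph{succeeds} if $(t,t+s]$ contains no event and $|\Gamma_0(t)|$ distinct points are found. Since the cardinality cannot have increased, these points are all of $\Gamma_0(t+s)$. Let $D(t)$ be the distance from $t$ to $\Sigma$ and the events. By Lemma \ref{lem:interp}, the step succeeds whenever $s\leq c\rho^{1/m}D(t)$.

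A \emph{round} starting at $t$ makes $2m$ short steps. Then, for $s=2h,4h,\dots$, it makes $m$ long steps from $t+ms$ to $t+2ms$. The required earlier values are available from the preceding stage. The round ends at the first failure, and the next one starts at the last computed point. We stop on reaching the final point.

A round uses $O(\log(1/\eps))$ snaps. Unless it is the last one, it advances by at least $\max\{h,c\rho^{1/m}D(t)\}$. For each dyadic $D\geq h$, only $O(\rho^{-1/m})$ rounds start where $D\leq D(t)\leq2D$, and boundedly many start where $D(t)<h$. So there are $O(\rho^{-1/m}\log^2(1/\eps))$ snaps in total. As $m$ is arbitrary, the sweep is fast.

\emph{Step 5: conclusion.} Exclude those $t_*$ for which, on $B(t_*,(R+1)h)$, the cardinality of $\Gamma$ is not constant or its lexicographically ordered list oscillates by more than $\kappa$. By Lemma \ref{lem:grid}(iii), this excludes a definable set of measure $O(h/\kappa)=O(\eps^K)$. For the remaining $t_*$, every point of $\Gamma(t_*)$ is within $\kappa$ of a point of $\Gamma_0$ at the nearest lattice point. Snap the outputs for all offsets to $\Gamma(t_*)$, with error at most $\sigma$. Outputs from bad offsets do no harm, because snapping returns only points of $\Gamma(t_*)$.
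\end{proof}

In the setting of Lemma \ref{lem:coarse}, it follows from Lemma \ref{lem:calculus}(i) that the increasing list of the points of $J(S(x))^*$, padded with a large constant, is accessible.

\subsection{Reconstruction}

\begin{proposition}\label{prop:reconstruct}
Let $f(c,x)$ be an accessible scalar family with $x\in\R^d$, and let $\eta$ be a scale. Given $c$, one can compute fast a piecewise polynomial $\hat f$ such that $\hat f(x)$ is an $\eta$-answer for $f$ at $(c,x)$ for every $x$.
\end{proposition}

\begin{proof}
We use induction on $d$. The case $d=0$ is the definition. The median argument of Lemma \ref{lem:calculus}(i) applies to translates of piecewise polynomials. So it suffices to achieve error $O(\eps^K)$ outside a definable set of measure $O(\eps^K)$, for each $K$. Write the variables as $(z,t)$, where $t$ is the last coordinate and $z=(c,x)$ collects the others.

\emph{Step 1: where interpolation fails.} Fix a small rational $\delta>0$ and an integer $m\geq K/\delta$. Put $h_{-1}=1$ and $h_j=\eps^{j\delta}$ for $0\leq j\leq l$, where $l$ is a constant with $h_{l-1}\leq\eps^K$. For $u\in[0,1]$, let $e(z,t,h,u)$ be the absolute error at $t$ of the polynomial interpolating $f(z,\cdot)$ at the nodes $t+(i-u)h$, $0\leq i<m$. Let $r$ bound the number of components of $\{u:e(z,t,h,u)>\sigma\}$, uniformly in all other arguments and in $\sigma$. For $j\geq1$, put
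\[
E_j(z):=\{t:e(z,t,h_j,i/(10r))>\sigma\text{ for some }0\leq i\leq10r\}.
\]
By Lemma \ref{lem:calculus}, these sets are accessible for a suitable scale $\sigma\asymp\eps^K$. Let $E_0$ be a fixed rational interval containing all of them and the range of $t$. Lemma \ref{lem:interp} gives $\lambda(E_j(z))=O(h_{j-1})$.

Coarsen the sets $E_j(z)$ at a scale $w\asymp\eps h_l$ provided by Lemma \ref{lem:coarse}. Let $\xi_{j,i}(z)$ be the resulting increasing padded lists of endpoints. They are accessible by Proposition \ref{prop:search}. By Lemma \ref{lem:calculus}(ii), so are the families
\[
g_{j,i}(z,s):=f(z,\xi_{j,i}(z)+s).
\]
By (C2), the components of $E_j(z)^*$ have length $O(h_{j-1})$.

\emph{Step 2: the approximant.} Let $R$ be a large constant. By induction, compute piecewise polynomials in $x$ that approximate $\xi_{j,i}$, and that approximate $g_{j,i}(\cdot,s)$ for all $s\in(h_{j+1}/R)\Z$ with $|s|\leq Ch_{j-1}$ and $j<l$. This takes $O(\eps^{-2\delta})$ calls.

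Use sufficiently accurate answers. By Lemma \ref{lem:grid}(iii) and \eqref{eq:fubini}, for most $z$ the approximations $\hat\xi_{j,i}$ have error at most $\sigma w$. Moreover, the approximations of $g_{j,i}(z,s)$ have error at most $\sigma$, unless $s$ lies in one of $r'$ intervals of length at most $w$. The constant $r'$ does not depend on $R$.

Given $(x,t)$, let $\hat E_j$ be the set of points with an odd number of the $\hat\xi_{j,i}(x)$ to their left. Take the least $j$ with $t\in\hat E_j\setminus\hat E_{j+1}$, and the last endpoint $\hat\xi=\hat\xi_{j,i}(x)$ to the left of $t$. For each $0\leq o<R$, take $m$ consecutive nodes in $(o/R+\Z)h_{j+1}$, beginning with the last node $s_0\leq t-\hat\xi$. Interpolate the computed values of $g_{j,i}$ at these nodes, and evaluate at $t-\hat\xi$. Define $\hat f(x,t)$ as the median over $o$, or as zero if this prescription is undefined.

This is a piecewise polynomial. With each call taking time $O(\eps^{-\delta})$, it can be assembled in time $O(\eps^{-C(d)\delta})$.

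\emph{Step 3: the error.} Discard the points $t\in E_l(z)$ and those within $2w$ of some $\partial E_j(z)$. They have measure $O(\eps^K)$. For the other points, membership in $\hat E_j$ and in $E_j(z)$ agree by (C2). So the index $j$ exists, the required nodes are available, and $t\notin E_{j+1}(z)$.

Replacing $\hat\xi$ by $\xi=\xi_{j,i}(z)$ in the point of evaluation changes the result by $O(\sigma)$. If all nodes for the offset $o$ have accurate values, the error is therefore at most
\[
e(z,t,h_{j+1},u)+O(\sigma),\qquad u=(t-\xi-s_0)/h_{j+1}.
\]
The $R$ values of $u$ are equally spaced, and at most one of them lies outside $[0,1]$. Since $t\notin E_{j+1}(z)$, the set of $u$ with $e>\sigma$ consists of at most $r$ intervals of length at most $1/(10r)$. It affects at most $R/10+r$ offsets. Inaccurate nodes affect at most $r'$ further offsets. For large $R$, more than half of the offsets have error $O(\sigma)$, and so does the median.
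\end{proof}

Apply Proposition \ref{prop:reconstruct} to $\chi_A$ with $\eta=\eps$. The set $H=\{\hat f>1/2\}\cap Q_n$ agrees with $A$ at every point farther than $\eps$ from $\partial A$. Lemma \ref{lem:grid} gives the following.

\begin{proposition}\label{prop:tame}
For every tame $A\subseteq Q_n$ and $\delta>0$, there are $q$ and an algorithm which, for $\eps=2^{-qi}$ and all large $i$, returns in time $O(\eps^{-\delta})$ a semi-algebraic $H$ with $\lambda(H\triangle A)=O(\eps)$.
\end{proposition}

\section{One ReLU learner for all tame sets}\label{sec:universal}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Given $M$, run each of the first $M$ oracle Turing machines on each input $1,\dots,M$ for $M$ steps. The \emph{candidates} are the empty set and those outputs that encode semi-algebraic sets, intersected with $Q_n$.

For each ordered pair $(H,H')$ of candidates, find the least $j\leq M$, if there is one, such that $H\setminus H'$ contains a closed cube of side $2^{-j}$. Find a rational cube of side $2^{-j-1}$ inside $H\setminus H'$. Both tasks take polynomial time, by deciding first-order sentences and bisecting for the centre. Cut this cube into $M^n$ congruent cubes and query their centres. If most labels are positive, charge $2^{-j}$ to $H'$, and otherwise charge it to $H$. Select a candidate $\hat H$ whose largest charge is minimal.

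Let $A$ be tame, let $H$ be any candidate, and put $\eps=\lambda(H\triangle A)$. By Lemma \ref{lem:grid}(i), if $M$ is large and $H$ is charged in a cube, then $H$ is wrong on at least a third of that cube. So all charges of $H$ are $O(\eps^{1/n})$, and hence so are all charges of $\hat H$. Consequently, neither $H\setminus\hat H$ nor $\hat H\setminus H$ contains a cube of side $C(\eps^{1/n}+2^{-M})$. The semi-algebraic case of Lemma \ref{lem:grid}(ii) gives
\begin{equation}\label{eq:select}
\lambda(\hat H\triangle A)\leq M^{C(n)}\Bigl(\min_H\lambda(H\triangle A)^{1/n}+2^{-M}\Bigr)
\end{equation}
for all large $M$, where the minimum is over the candidates.

We now turn $\hat H$ into a network. Put $\tau=2^{-M^3}$. By \eqref{eq:remez}, outside a set of measure $O(M2^{-M})$ every nonconstant polynomial in the formula for $\hat H$ has absolute value greater than $\tau$. Yarotsky's explicit networks \cite[Proposition 3]{Yarotsky} multiply bounded numbers with error $\eta$ using $O(\log(1/\eta))$ weights. So networks of polynomial size evaluate all these polynomials with error at most $\tau/2$. Ramps of slope $1/\tau$ give their signs exactly outside the exceptional set. Minima, maxima and $y\mapsto1-y$ then evaluate the formula. The resulting network has values in $[0,1]$ and is within $O(M2^{-M})$ of $\chi_{\hat H}$ in $L^1(Q_n)$.

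The whole procedure takes time polynomial in $M$. Take $M=\lfloor N^{1/C_0}\rfloor$ for a sufficiently large $C_0=C_0(n)$.

For every $\delta>0$, the machine of Proposition \ref{prop:tame} is among the first $M$ machines once $M$ is large. It supplies a candidate with error $O(M^{-1/\delta})$, so \eqref{eq:select} proves (i). If $A$ is subanalytic, Proposition \ref{prop:subanalytic} supplies a candidate with error $O(\exp(-M^{\gamma'}))$ for some $\gamma'=\gamma'(n)>0$. This proves (ii).
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For each $N$, the learner has at most $2^N$ possible outputs.

(i) Divide the range of $x_1$ into $k$ equal intervals. Let $A(a)$ be given by $x_n\leq a_i$ over the $i$-th interval. Then $\lambda(A(a)\triangle A(a'))\geq|a-a'|/k$. So the parameters with error less than $\eps$ lie in a set of measure $O(2^N\eps^k)$. For $\eps=2^{-(1+\delta)N/k}$ these measures are summable, and the Borel--Cantelli lemma applies.

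For (ii) and (iii), associate with an output $\Phi$ the function
\[
g_\Phi(x):=\int_{-1/2}^{1/2}\Phi(x,t)\,dt-\tfrac12\qquad(x\in Q_{n-1}).
\]
If $A$ is the subgraph in $Q_n$ of a function $g$ with $|g|\leq1/2$, then $\|g_{\Phi_N}-g\|_{L^1}\leq\err_N(A)$. Let $\mathcal G_N$ consist of all functions $j(g_\Phi+g_{\Phi'})$, where $1\leq j\leq N$ and $\Phi,\Phi'$ are possible outputs. Then $|\mathcal G_N|\leq N4^N$.

In case (ii), let $X$ be the Banach space of bounded holomorphic functions on the unit polydisc in $\mathbb C^{n-1}$ that are real at real points. Their restrictions to $Q_{n-1}$ are subanalytic. In case (iii), let $X=C^\infty(\R^{n-1})$. Rolin, Speissegger and Wilkie \cite[Theorems 1 and 2]{RSW} prove that, on a compact cube, each such function is a sum of two functions that are each definable in some o-minimal structure.

In both cases, the hypothesis gives $\dist_{L^1}(g,\mathcal G_N)=O(\eps_N)$ for every $g\in X$. So the closed sets
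\[
\{g\in X:\dist_{L^1}(g,\mathcal G_N)\leq j\eps_N\text{ for all }N\geq j\},\qquad j\in\N,
\]
cover $X$. By Baire's theorem, one of them has interior. Thus, for all large $N$, a fixed neighbourhood of zero is covered by $N4^N$ balls of radius $O(\eps_N)$ in $L^1(Q_{n-1})$.

In case (ii), this neighbourhood contains all polynomials of degree at most $d$ with coefficients in $C^{-d}\{0,\dots,2^d\}$, for a suitable $C$. There are at least $2^{cd^n}$ of them, at mutual distances at least $e^{-C'd}$ by \eqref{eq:remez}. Taking $d$ to be a large multiple of $N^{1/n}$ proves (ii).

In case (iii), the neighbourhood contains a ball of some $C^m$ norm. Sums of $d$ disjoint bumps in the first variable give $2^d$ functions in it, at mutual distances at least $cd^{-m-1}$. Taking $d=3N$ proves (iii).
\end{proof}

\subsection*{Future work}

We have not determined the best exponent $\gamma$ for subanalytic sets. Theorem \ref{thm:lower} shows that it is at most $1/n$, and our proof gives a much smaller value. For the full structure $\R_{\mathrm{an},\exp}$, which is covered neither by Theorem \ref{thm:collections} nor by Theorem \ref{thm:universal}(ii), we prove only the superpolynomial rate, and a stretched exponential rate remains open. Finally, the enumeration in Section \ref{sec:universal} makes the constants impractical. The procedure of Section \ref{sec:subanalytic} needs only a few boundary patches as input and seems the best starting point for a usable method.

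\begin{thebibliography}{99}
\small
\bibitem{BHV} M.-F. Balcan, S. Hanneke, J. W. Vaughan. The true sample complexity of active learning. \emph{Machine Learning} 80 (2010), 111--139.
\bibitem{Bareilles} G. Bareilles, J. Aspman, J. N\v{e}me\v{c}ek, J. Mare\v{c}ek. Piecewise polynomial regression of tame functions via integer programming. arXiv:2311.13544.
\bibitem{BPR} S. Basu, R. Pollack, M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{BM} E. Bierstone, P. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.
\bibitem{BN} G. Binyamini, D. Novikov. The Yomdin--Gromov algebraic lemma revisited. arXiv:2009.02082.
\bibitem{BP} E. Bombieri, J. Pila. The number of integral points on arcs and ovals. \emph{Duke Math. J.} 59 (1989), 337--357.
\bibitem{BDG} A. J. Bray, B. Derrida, C. Godr\`eche. Non-trivial algebraic decay in a soluble model of coarsening. \emph{Europhys. Lett.} 27 (1994), 175--180.
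\bibitem{BG} Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7 (1973), 345--356.
\bibitem{Canny} J. Canny. \emph{The Complexity of Robot Motion Planning}. MIT Press, 1988.
\bibitem{CN} R. Castro, R. Nowak. Minimax bounds for active learning. \emph{IEEE Trans. Inform. Theory} 54 (2008), 2339--2353.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Friedman} E. Friedman. Active learning for smooth problems. \emph{COLT}, 2009.
\bibitem{GV} P. Grohs, F. Voigtlaender. Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces. \emph{Found. Comput. Math.} 24 (2024), 1085--1143.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
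\bibitem{Hanneke} S. Hanneke. Activized learning: transforming passive to active with improved label complexity. \emph{J. Mach. Learn. Res.} 13 (2012), 1469--1587.
\bibitem{KP} C. Kinn, P. Petersen. Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks. arXiv:2607.01266.
\bibitem{Kratsios} A. Kratsios, G. Cousins, H. S\'aez de Oc\'ariz Borde, B. J. Kim, S. Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097.
\bibitem{Levin} L. Levin. Universal sequential search problems. \emph{Problems Inform. Transmission} 9 (1973), 265--266.
\bibitem{PW} L. Plaskota, G. Wasilkowski. Adaption allows efficient integration of functions with unknown singularities. \emph{Numer. Math.} 102 (2005), 123--144.
\bibitem{PWZ} L. Plaskota, G. Wasilkowski, Y. Zhao. The power of adaption for approximating functions with singularities. \emph{Math. Comp.} 77 (2008), 2309--2338.
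\bibitem{RSW} J.-P. Rolin, P. Speissegger, A. Wilkie. Quasianalytic Denjoy--Carleman classes and o-minimality. \emph{J. Amer. Math. Soc.} 16 (2003), 751--777.
\bibitem{Yarotsky} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94 (2017), 103--114.
\bibitem{YC} Y. Yomdin, G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.
\end{thebibliography}

\end{document}
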